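# Exact Worst-Bus Voltage Regulation Under Two-Sided Limits in Moderately Loaded Radial Networks with Fixed Real Power Flows

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convex relaxations of the *DistFlow* model often fail when the objective is voltage deviation. This paper treats that problem without a relaxation. The network is radial, the substation voltage and the real power flow of each line are fixed, and an explicit loading bound holds. Voltages and reactive injections have arbitrary upper and lower limits; thermal limits are not imposed. The setting covers lossless AC networks with fixed real injections, DC networks, and lossy networks in which storage keeps the real flows on schedule. The feasible set is described exactly and is shown to be empty or contractible. Feasibility is decided by at most $2n$ load flows, where $n$ is the number of lines. The worst-bus voltage deviation is minimized to tolerance $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, and each of its local minima is global. Each local minimum of the total deviation is within an explicit factor of the optimum. Two NP-hardness results delimit the theory: exact minimization of the total deviation is hard, and so is feasibility on lossy lines when real injections are fixed instead of real flows.

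## I. INTRODUCTION

A feeder that hosts both photovoltaic generation and heavy load may suffer overvoltage and undervoltage at the same time. The converters of distributed energy storage (DES) units can correct both, but only within their ratings. Four kinds of limits may therefore bind together: upper and lower limits on voltages, and upper and lower limits on injections. The *DistFlow* equations [1] that link these quantities are non-convex.

The known exactness conditions for convex relaxations restrict at least one kind of limit. The second order cone programming (SOCP) relaxation is exact when lower injection limits do not bind [2], or when upper voltage limits do not bind and a path condition holds [3]. These two conditions are combined region by region in [4]. Similar restrictions appear for DC networks in [5], and for voltage regulation with fixed magnitudes in [6]. All these results concern costs that increase with losses or injections. The absence of spurious local optima is derived in [7] together with exactness of a relaxation.

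Li and Vittal [8] tightened the SOCP relaxation with the convex hull of each branch equation and tested it on several objectives. For voltage deviation, none of the four relaxations they compared was exact on any of their four feeders [8, Table VI]. They proposed the convex hull of the entire model as the next step.

Other approaches avoid relaxation. Solvability for prescribed injections is studied for lossless radial networks in [9], and for networks with a common $r/x$ ratio in [10]. Curves are propagated along the tree in [11], for networks whose internal buses have fixed injections. The discretization schemes of [12] and [13] allow general limits, but their cost is polynomial in $1/\varepsilon$ and not in $\log(1/\varepsilon)$. In general, AC feasibility on trees is NP-hard [14].

This paper shows that a large part of the voltage regulation problem is tractable although it is not convex. The real line flows and the substation voltage are fixed, the loading bound (3) is assumed, and there are no thermal limits. Under these assumptions the contributions are threefold:

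1) The feasible set is described exactly by a recursion on the tree (Theorem 1). This yields a polynomial-time algorithm for feasibility and for the worst-bus deviation (Theorem 3), with all four kinds of limits allowed to bind.

2) From any feasible point, one can move toward any other in all voltages and injections simultaneously (Theorem 2). Hence the worst-bus deviation has no spurious local minimum, and every local minimum of the objective used in [8] has an approximation guarantee.

3) Feasibility becomes NP-hard on lossy lines if real injections are fixed instead of real flows. Linear optimization is NP-hard even in the tractable setting (Theorem 4), so item 1) cannot be obtained from a polynomial-time description of the convex hull unless P = NP.

Several ideas come from earlier work. Propagation from the leaves is used in [11] and [12]. The path formula for minors is classical [15], as is the conformal decomposition of vectors [16]. Signs that do not depend on conductances go back to Duffin's work on series-parallel networks [17]. Sets whose intersections with boxes are connected are studied abstractly in [18].

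Section II describes the feasible set. Section III applies the description to voltage regulation and discusses its limits. Section IV gives a small example, and the appendix contains the hardness proofs.

## II. FEASIBLE SET OF AC POWER FLOW WITH FIXED REAL FLOWS

### A. AC Power Flow in Radial Networks

The buses are $0,\dots,n$, and bus 0 is the substation. Line $k$ feeds bus $k$ from its parent $\pi(k)$. With flows measured at the receiving end and $P_0=Q_0=0$, the *DistFlow* model is

$$\ell_k=(P_k^2+Q_k^2)/v_k \tag{1a}$$

$$v_{\pi(k)}=v_k+2(r_kP_k+x_kQ_k)+|z_k|^2\ell_k \tag{1b}$$

$$q_k=\sum_{j\in C_k}(Q_j+x_j\ell_j)-Q_k \tag{1c}$$

$$p_k=\sum_{j\in C_k}(P_j+r_j\ell_j)-P_k, \tag{1d}$$

where (1a) and (1b) are imposed for $k\ge1$. The limits are

$$\underline v_k\le v_k\le\overline v_k,\qquad \underline q_k\le q_k\le\overline q_k,\qquad k=0,\dots,n, \tag{2}$$

with $\underline v_0=\overline v_0=v_0$. A lower and an upper limit may coincide. The symbols are listed in Table I.

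TABLE I
NOMENCLATURE

| SYMBOL | QUANTITY |
|---|---|
| $\pi(k)$, $C_k$ | Parent and set of children of bus $k$ |
| $z_k=r_k+\mathrm ix_k$ | Impedance of line $k$, with $x_k>0$ |
| $v_k$, $\ell_k$ | Squared voltage and current magnitudes |
| $P_k$, $Q_k$ | Real and reactive flows arriving at bus $k$ |
| $p_k$, $q_k$ | Real and reactive injections at bus $k$ |
| $v_*$ | A positive lower bound on all $\underline v_k$ |

The real flows $P_k$ are treated as data, and (1d) only defines $p_k$. Let $\mathcal F$ be the set of $(v,Q,q)$ satisfying (1a)–(1c) and (2). This model covers the following cases.

- *Lossless networks.* If all $r_k=0$, fixing the real flows is the same as fixing the real injections.
- *DC networks and a common impedance angle.* The equations are unchanged when all impedances and complex powers are multiplied by one unit complex number. A network with a common impedance angle thus becomes lossless, and the control acts along that angle. In particular, real power control in a DC network is covered.
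- *Arbitrary impedances with storage.* The real flows follow a schedule, and the storage at bus $k$ supplies the varying loss $\sum_{j\in C_k}r_j\ell_j$ of the lines leaving that bus.

Some bound on the loading is needed, since a single line with a fixed load can have two isolated solutions. Let $\hat s_k$ be the maximum of $|P_k-\sum_{j\in C_k}P_j-\mathrm iq|$ over $q\in[\underline q_k,\overline q_k]$. The *loading condition* requires numbers $\overline S_1,\dots,\overline S_n$ such that

$$\overline S_k\ge\hat s_k+\sum_{j\in C_k}\left(\overline S_j+x_j\overline S_j^2/v_*\right), \tag{3a}$$

$$\delta_k:=\frac{|z_k|^2\,\overline S_k}{x_k\,v_*}\quad\text{sums to at most }\tfrac16\text{ along every path from bus 0.} \tag{3b}$$

On lossless lines, $\delta_k$ is roughly the largest per unit voltage drop that line $k$ can have. Condition (3) is assumed from now on. It is preserved when the limits are tightened.

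### B. An Exact Description of the Feasible Set

Line $k$ maps its receiving-end pair $(v,Q)$ to its sending-end pair $T_k(v,Q)=(V_k,H_k)$. Here $V_k$ is the right side of (1b) and $H_k=Q+x_k\ell$. Define the convex set

$$D_k=\{(v,Q):v\ge v_*,\ P_k^2+Q^2\le\overline S_k^2\}.$$

Let $h_k$ be the largest sum of the $\delta_j$ along a path descending from bus $k$, so that $h_k+\delta_k\le1/6$. Put

$$\kappa_k=2h_k\overline S_k/v_*,\qquad \kappa_k^+=2(h_k+\delta_k)\overline S_k/v_* .$$

By (3a), $\sum_{j\in C_k}\overline S_j\le\overline S_k$, and hence $\sum_{j\in C_k}\kappa_j^+\le\kappa_k$.

**Proposition 1.** Let $\begin{bmatrix}a&b\\c&d\end{bmatrix}$ be any average of Jacobians of $T_k$ over points of $D_k$. Then

$$1-\delta_k^2\le a\le1,\quad \Big|\frac b{2x_k}-1\Big|\le\delta_k,\quad -\frac{\delta_k\overline S_k}{v_*}\le c\le0,\quad |d-1|\le2\delta_k. \tag{4}$$

Moreover, for $0\le\kappa\le\kappa_k$,

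$$a-b\kappa\ge1-\tfrac34\delta_k,\qquad 0\le d\kappa-c\le\kappa_k^+(a-b\kappa). \tag{5}$$

**Proof.** The index $k$ is dropped. At a single point,

$$a=1-|z|^2\ell/v,\quad b=2x+2|z|^2Q/v,\quad c=-x\ell/v,\quad d=1+2xQ/v .$$

Since $x\overline S/v_*\le\delta$, these entries satisfy (4), and so do their averages. Next,

$$a-b\kappa\ge1-\delta(\delta+4h+4\delta h)\ge1-\tfrac{25}{36}\delta .$$

Finally, $d\kappa-c\le(2h+\tfrac53\delta)\overline S/v_*$, while $\kappa^+(1-\tfrac34\delta)\ge(2h+\tfrac74\delta)\overline S/v_*$. □

A *$\kappa$-band* over an interval $[\underline w,\overline w]$ is a set

$$R=\{(v,Q):\underline w\le v\le\overline w,\ \alpha(v)\le Q\le\beta(v)\},$$

where $\alpha\le\beta$ are continuous, and $\alpha(v)+\kappa v$ and $\beta(v)+\kappa v$ are nondecreasing. Its *lower path* follows the graph of $\alpha$ and then climbs the right edge. Its *upper path* climbs the left edge and then follows the graph of $\beta$. Both paths join the same two corners.

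**Proposition 2.** Let $R\subseteq D_k$ be a $\kappa_k$-band. Then $T_k$ is injective on $R$, and $T_k(R)$ is a $\kappa_k^+$-band over

$$U=\big[V_k(\underline w,\alpha(\underline w)),\ V_k(\overline w,\beta(\overline w))\big].$$

The graphs of its boundary functions $\alpha^+$ and $\beta^+$ are the images of the lower and upper paths of $R$.

**Proof.** The images of two points of $D_k$ differ by an averaged Jacobian applied to the difference of the points.

Let $K(\kappa)$ be the cone spanned by $(0,1)$ and $(1,-\kappa)$. By (4) and (5), an averaged Jacobian maps each nonzero vector of $K(\kappa_k)$ to a vector of $K(\kappa_k^+)$ with positive first entry. Forward displacements along either path lie in $K(\kappa_k)$. So the image of each path is the graph of a continuous function on $U$ with the slope property of a $\kappa_k^+$-band.

Now fix $t$ and consider the set $R\cap\{V_k=t\}$. Since $b>0$, it has at most one point above each $v$. It has one exactly when

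$$V_k(v,\alpha(v))\le t\le V_k(v,\beta(v)).$$

Both outer expressions are continuous and strictly increasing in $v$. Hence the set is nonempty exactly for $t\in U$, and it is then a continuous graph over an interval of $v$. Its left end is on the upper path and its right end is on the lower path.

Two of its points satisfy $a\Delta v+b\Delta Q=0$, so that $\Delta H_k=(c-ad/b)\Delta v$. The coefficient is negative. Thus $H_k$ decreases strictly along the graph, from $\beta^+(t)$ to $\alpha^+(t)$. □

Starting at the leaves, define

$$W_k=[\underline w_k,\overline w_k]=[\underline v_k,\overline v_k]\cap\bigcap_{j\in C_k}U_j, \tag{6a}$$

$$\alpha_k=\sum_{j\in C_k}\alpha_j^+-\overline q_k,\qquad \beta_k=\sum_{j\in C_k}\beta_j^+-\underline q_k, \tag{6b}$$

$$U_k=\big[V_k(\underline w_k,\alpha_k(\underline w_k)),\ V_k(\overline w_k,\beta_k(\overline w_k))\big]. \tag{6c}$$

Let $R_k$ be the band over $W_k$ between $\alpha_k$ and $\beta_k$, and let $\alpha_k^+,\beta_k^+$ be the boundary functions of $T_k(R_k)$. The recursion stops if some $W_k$ is empty.

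**Theorem 1.** Assume (3).

(i) The recursion (6) is well defined. The set $R_k$ consists exactly of the pairs $(v_k,Q_k)$ that extend to a solution of (1a)–(1c) and (2) on the subtree rooted at $k$. The set $\mathcal F$ is nonempty if and only if all $W_k$ are nonempty and $\alpha_0(v_0)\le0\le\beta_0(v_0)$.

(ii) If $\mathcal F$ is nonempty, it is contractible and is a continuous image of $[0,1]^n$. The same holds for every nonempty intersection of $\mathcal F$ with a box in $(v,q)$.

**Proof.** (i) The proof is by induction from the leaves. Once $v_k$ is chosen, the subtrees of the children are independent. By Proposition 2, child $j$ admits $v_k$ exactly when $v_k\in U_j$. It can then draw exactly the flows $H_j\in[\alpha_j^+(v_k),\beta_j^+(v_k)]$. Summing these intervals in (1c) gives (6a) and (6b).

For $k\ge1$, the set $R_k$ is a $\kappa_k$-band because $\sum_j\kappa_j^+\le\kappa_k$. It lies in $D_k$ by (3a) and the identity

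$$P_k+\mathrm iQ_k=\Big(P_k-\sum_jP_j-\mathrm iq_k\Big)+\sum_j(P_j+\mathrm iQ_j+\mathrm ix_j\ell_j).$$

So Proposition 2 applies to $R_k$. At the root, the remaining condition is $Q_0=0$.

(ii) Order the lines so that parents precede children, and choose the flows $H_j$ in that order. Let $j$ be a child of $k$, and let $\eta$ be the sum of the flows already chosen for its siblings. By (i), the values of $H_j$ that extend to a point of $\mathcal F$ are those in

$$[\alpha_j^+,\beta_j^+]\cap\Big[Q_k+\underline q_k-\eta-\sum_i\beta_i^+,\ \ Q_k+\overline q_k-\eta-\sum_i\alpha_i^+\Big].$$

Here $i$ runs over the later siblings and all functions are evaluated at $v_k$.

The choice determines $(v_j,Q_j)=T_j^{-1}(v_k,H_j)$. This inverse is continuous because $T_j$ is injective on the compact set $R_j$. So each step attaches, to the set of earlier choices, a nonempty interval whose ends vary continuously. The enlarged set deformation retracts onto the previous one, and the process starts from a point. This proves contractibility.

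The relative positions within the $n$ intervals give the continuous map from $[0,1]^n$ onto $\mathcal F$. Intersecting with a box only tightens (2). □

### C. Directions Between Two Operating Points

Since $b>0$ in (4), a point of $\mathcal F$ is determined by its voltages. It is identified below with $y=(v_1,\dots,v_n,q_0,\dots,q_n)$.

For positive parameters $a_k,b_k,d_k$, consider the linear system

$$\dot v_{\pi(k)}=a_k\dot v_k+b_kf_k,\qquad \dot q_k=\sum_{j\in C_k}d_jf_j-f_k,\qquad \dot v_0=f_0=0. \tag{7}$$

Eliminating $f$ gives $\dot q=A\dot v$, where $A$ has rows $0,\dots,n$ and columns $1,\dots,n$.

**Proposition 3.** Each minor of $A$ is either identically zero or, up to a fixed sign, a sum of monomials in the $a_k$, $1/b_k$, $d_k$ with positive coefficients and degree at most one in each of them.

**Proof.** Write $A=B^T\mathrm{diag}(1/b)\,C$. Row $k$ of $B$ has $1$ in column $k$ and $-d_k$ in column $\pi(k)$. Row $k$ of $C$ has $a_k$ in column $k$ and $-1$ in column $\pi(k)$, with column 0 deleted. The Cauchy–Binet formula gives

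$$\det A[I,J]=\sum_K\det B[K,I]\,\det C[K,J]\prod_{k\in K}b_k^{-1}. \tag{8}$$

The incidence graph of lines and buses is a forest, so each determinant on the right has at most one nonzero Leibniz term. Each summand is therefore zero or a signed monomial of the stated form.

For $I=J$, the two determinants have the same sign, and the summand $K=I$ is positive. So all principal minors of $A$ are positive.

For general $I$ and $J$, a nonzero Leibniz term of $\det A[I,J]$ splits into disjoint tree paths from $I\setminus J$ to $J\setminus I$ and a permutation of the remaining indices. The edges of the paths form a set whose odd-degree vertices are exactly $I\triangle J$. A tree has at most one such edge set, so all terms share the same paths. Hence the minor is identically zero, or it equals a fixed sign times the product of the entries along the paths times a principal minor (compare [15]).

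The entries along the paths are negative. So the sign of $\det A[I,J]$ does not depend on the parameters. Letting $b_k\to0$ for $k\in K$ makes the summand $K$ dominate (8). Every nonzero summand therefore has this common sign. □

Let $\Sigma=\sum_{k=1}^n\delta_k$.

**Theorem 2.** Assume (3). For any $y,y'\in\mathcal F$, there is a smooth curve in $\mathcal F$ that starts at $y$ with velocity

$$\dot y_i=\theta_i\,(y_i'-y_i),\qquad 1\le\theta_i\le e^{9\Sigma}\quad\text{for all }i .$$

**Proof.** (i) *Reduction to (7).* The tangent vectors at $y$ solve the linearization of (1a)–(1c), which uses the Jacobian of each $T_k$ at $y$. The difference $y'-y$ solves the same equations with each Jacobian averaged over a segment in $D_k$.

For either system, with entries $a,b,c,d$ on line $k$, define from the leaves

$$\tilde\kappa_k=\sum_{j\in C_k}\tilde\kappa_j^+,\qquad \tilde\kappa_k^+=\frac{d\tilde\kappa_k-c}{a-b\tilde\kappa_k}.$$

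By (5), $0\le\tilde\kappa_k\le\kappa_k$ and $0\le\tilde\kappa_k^+\le\kappa_k^+$. Substitute $f_k=\dot Q_k+\tilde\kappa_k\dot v_k$. Then

$$\dot v_{\pi(k)}=(a-b\tilde\kappa_k)\dot v_k+bf_k,\qquad \dot H_k+\tilde\kappa_k^+\dot v_{\pi(k)}=(d+b\tilde\kappa_k^+)f_k .$$

The terms in $\dot v_k$ cancel in the linearization of (1c). Thus both systems have the form (7), with $a_k=a-b\tilde\kappa_k$, $b_k=b$ and $d_k=d+b\tilde\kappa_k^+$. Proposition 1 gives

$$a_k\in[1-\tfrac34\delta_k,\,1],\qquad \frac{b_k}{2x_k}\in[1-\delta_k,\,1+\delta_k],\qquad d_k\in[1-2\delta_k,\,1+2.8\delta_k].$$

On a logarithmic scale, these intervals have lengths at most $0.9\delta_k$, $2.1\delta_k$ and $5.8\delta_k$.

By Proposition 3, the two matrices $A$ have the same vanishing minors. Moreover, there is one $\gamma>0$ such that each nonzero minor of the tangent system, divided by the corresponding minor of the averaged system, lies in $[\gamma,\gamma e^{9\Sigma}]$. This includes the empty minor 1.

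(ii) *A tangent vector.* An elementary vector of a subspace is a nonzero vector of minimal support. Every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own [16]. Decompose $y'-y$ in this way within the kernel of $[A,\,-I]$ for the averaged system.

By Cramer's rule, each summand is a multiple of a vector whose entries are signed minors of $A$. Replace these minors by those of the tangent system, and divide by $\gamma$. The result is a tangent vector in which each entry has been multiplied by a number in $[1,e^{9\Sigma}]$. No cancellation occurs in the sum, which is the required $\dot y$.

(iii) *A feasible curve.* Near $y$, the solutions of (1a)–(1c) form a manifold parametrized by the voltages. The parameters in (7) remain positive there. By Proposition 3, every subfamily of the coordinates $y_i$ then has constant rank.

Apply the constant rank theorem to the coordinates with $y_i=y_i'$. It gives a curve with velocity $\dot y$ on which these coordinates are constant. Every other coordinate moves toward $y_i'$ and therefore satisfies (2) for a short time. □

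## III. APPLICATION: VOLTAGE REGULATION WITH DES

### A. Problem Formulation

For given set points, consider the minimization over $\mathcal F$ of

$$f_\infty=\max_k|v_k-v_k^{set}|\qquad\text{or}\qquad f_1=\sum_k|v_k-v_k^{set}| .$$

The function $f_1$ is the voltage objective of [8] for one period. A feasible point is called *stationary* if the objective has a nonnegative directional derivative along every tangent vector that respects the active limits. Every KKT point is stationary.

### B. Local Optima

**Corollary.** Assume (3). Let $\varphi_i$ be finite convex functions of one variable.

(i) Every local minimizer or stationary point of $\max_i\varphi_i(y_i)$ on $\mathcal F$ is a global minimizer. This applies to $f_\infty$.

(ii) If all $\varphi_i\ge0$, every local minimizer or stationary point of $\sum_i\varphi_i(y_i)$ on $\mathcal F$ has value at most $e^{9\Sigma}$ times the global minimum. This applies to $f_1$.

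**Proof.** Let $y$ be such a point, let $y'\in\mathcal F$, and take $\dot y$ from Theorem 2. The directional derivative of the objective along $\dot y$ is nonnegative. By convexity,

$$\varphi_i'(y_i;\dot y_i)\le\theta_i\big(\varphi_i(y_i')-\varphi_i(y_i)\big).$$

In case (i), if $y'$ had a smaller objective value, the right side would be negative for every $i$ attaining the maximum at $y$. This is a contradiction. In case (ii), summation gives $\sum_i\theta_i\varphi_i(y_i)\le\sum_i\theta_i\varphi_i(y_i')$, and the bounds on $\theta_i$ finish the proof. □

### C. A Polynomial-Time Algorithm

Recursion (6) needs only the two numbers $\alpha_k(\underline w_k)$ and $\beta_k(\overline w_k)$ at each bus. Each comes from a load flow on the subtree of $k$.

Fix $v_k\in W_k$. In the *high load flow*, equations (1a)–(1c) hold below $k$, and every bus $j$ below $k$ satisfies

$$v_j\le\overline w_j,\qquad q_j\le\overline q_j,\qquad(\overline w_j-v_j)(\overline q_j-q_j)=0. \tag{9}$$

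Thus a bus injects as much as it can, unless it is held at its tightened voltage limit. The *low load flow* uses $\underline w_j$, $\underline q_j$ and the reversed inequalities.

**Proposition 4.** Each load flow has exactly one solution with all $(v_j,Q_j)\in D_j$. The high solution gives $\alpha_k(v_k)=\sum_{j\in C_k}H_j-\overline q_k$, and the low solution gives $\beta_k(v_k)=\sum_{j\in C_k}H_j-\underline q_k$. For rational data, both can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

**Proof.** Only the high load flow is treated, since the other case is symmetric.

(i) *Existence.* Descend from $k$. At each bus $j$, take the point of the lower path of $R_j$ for which $V_j=v_{\pi(j)}$. Then $H_j=\alpha_j^+(v_{\pi(j)})$, and (1c) reads

$$q_j=\overline q_j+\alpha_j(v_j)-Q_j .$$

On the lower path, either $Q_j=\alpha_j(v_j)$, or $v_j=\overline w_j$ and $Q_j\ge\alpha_j(v_j)$. So (9) holds, and the formula for $\alpha_k$ follows from (6b).

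(ii) *An iteration.* Freeze the vector $\ell$ and solve (1b), (1c) and (9). This is a linear complementarity problem whose matrix is a grounded Laplacian. It has a unique solution, computable in polynomial time [19]. Then update

$$\ell_j^{new}=\min(P_j^2+Q_j^2,\ \overline S_j^2)\,/\,\max(v_j,v_*).$$

Every load flow solution in the sets $D_j$ is a fixed point. It remains to show that the update is a contraction in the norm $\|\ell\|=\sum_j\zeta_j|\ell_j|$, where $\zeta_j=|z_j|^2/x_j$.

(iii) *Contraction.* Let $\Delta$ denote the difference between two runs. Put $N=\|\Delta\ell\|$ and $G_j=(\Delta v_{\pi(j)}-\Delta v_j)/(2x_j)$. Then

$$\Delta Q_j=G_j-\tfrac12\zeta_j\Delta\ell_j,\qquad \sum_{i\in C_j}G_i-G_j=\Delta q_j-e_j,$$

where $e_j=\tfrac12\zeta_j\Delta\ell_j+\sum_{i\in C_j}(x_i-\tfrac12\zeta_i)\Delta\ell_i$. Since $0<x_i\le\zeta_i$, we have $\sum_j|e_j|\le N$. Also $\Delta v_k=0$, and (9) implies $\Delta v_j\,\Delta q_j\le0$.

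Decompose the flow $G$ into paths from buses with net outflow to buses with net inflow. Along each path $\Delta v$ decreases strictly. So each path starts where $\Delta v_j>0$ or ends where $\Delta v_j<0$. In the first case the net outflow of that bus is at most $|e_j|$. In the second case its net inflow is at most $|e_j|$.

The total weight of the paths is thus at most $N$. By (3b), the $\delta_j$ sum to at most $1/3$ on any path of the tree. Therefore

$$\sum_j\delta_j|G_j|\le N/3. \tag{10}$$

The update satisfies

$$\|\Delta\ell^{new}\|\le\sum_j2\delta_j|\Delta Q_j|+\sum_j\delta_j\frac{\overline S_j}{v_*}|\Delta v_j| .$$

By (10), the first sum is at most $\tfrac23N+\tfrac16N$.

For the second sum, bound $|\Delta v_j|$ by the sum of $2x_i|G_i|$ over the path from $k$ to $j$. By induction from the leaves, the sum of $\delta_j\overline S_j$ over the subtree rooted at $i$ is at most $(\delta_i+h_i)\overline S_i\le\overline S_i/6$. The second sum is therefore at most $\tfrac13\sum_i\delta_i|G_i|\le N/9$.

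The contraction factor is $17/18$. Rounding $\ell$ to polynomially many bits after each step preserves linear convergence down to the required accuracy. □

By Theorem 1 and Proposition 4, feasibility is decided exactly by two load flows at each bus that has children, hence by at most $2n$ load flows. The next theorem accounts for rounding. Let $\mathcal F_\varepsilon$ be the feasible set after every reactive interval has been widened by $\varepsilon$ at both ends.

**Theorem 3.** Let the data, the numbers $\overline S_k$ and $\varepsilon>0$ be rational, and let (3) hold for the widened limits. In time polynomial in the input length and $\log(1/\varepsilon)$, one can either certify that $\mathcal F$ is empty, or compute to accuracy $\varepsilon$ the voltages of a point $y\in\mathcal F_\varepsilon$ with

$$f_\infty(y)\le\inf_{\mathcal F}f_\infty+\varepsilon .$$

The point $y$ satisfies the power flow equations and the voltage limits exactly.

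**Proof.** (i) *A test.* For $0<\eta\le\varepsilon$, the following procedure concludes either that $\mathcal F=\emptyset$ or that $\mathcal F_\eta\ne\emptyset$.

Run (6) with the reactive limits widened by $\eta$. Whenever (6c) defines an interval $[\underline u,\overline u]$, use Proposition 4 to replace it by a rational interval $U_k$ with

$$[\underline u+x_k\eta,\ \overline u-x_k\eta]\subseteq U_k\subseteq[\underline u,\overline u].$$

Since the intervals are only shrunk, the procedure is the exact recursion for the instance with widened reactive limits and voltage limits $W_k$. Rounding errors therefore do not accumulate.

No point of $\mathcal F$ is lost. Suppose, by induction, that such a point has $v_j\in W_j$ throughout the subtree of $k$. Its injection $q_k$ is at least $\eta$ away from the widened limits, so $(v_k,Q_k\pm\eta)\in R_k$. Since $b\ge x_k$ in (4), it follows that $v_{\pi(k)}\in[\underline u+x_k\eta,\overline u-x_k\eta]$.

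If some $W_k$ is empty, then $\mathcal F=\emptyset$. Otherwise compute $\alpha_0(v_0)$ and $\beta_0(v_0)$ to accuracy $\eta/2$. If the computed values are at most $-\eta/2$ and at least $\eta/2$ respectively, Theorem 1 gives $\mathcal F_\eta\neq\emptyset$. If not, then $\mathcal F=\emptyset$, because any of its points would force $\alpha_0\le-\eta$ and $\beta_0\ge\eta$.

(ii) *Optimization.* Apply the test with $\eta=\varepsilon/2$, and stop if it finds $\mathcal F=\emptyset$. The constraint $f_\infty\le t$ only tightens the voltage limits. Bisection on $t$ therefore finds a level $t\le\inf_{\mathcal F}f_\infty+\varepsilon$ that some point of $\mathcal F_{\varepsilon/2}$ satisfies.

Next halve the voltage intervals one at a time, until all have length at most $\varepsilon$. This takes a polynomial number $M$ of steps. At each step, test one half, starting from the current reactive limits and using $\eta=\varepsilon/(2M)$. If that half is infeasible, keep the other half. Otherwise keep the tested half and widen the current reactive limits by $\eta$. The final box contains the voltages of a point of $\mathcal F_\varepsilon$. □

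### D. Discussion

Two natural extensions are impossible unless P = NP. Both are proved in the appendix.

**Theorem 4.** (i) Fix a rational $\rho>0$, and let $r_k=\rho x_k$ on every line. If the real injections $p_1,\dots,p_n$ are prescribed instead of the real flows, feasibility of (1) and (2) is NP-hard, and the feasible set can be disconnected. This holds even when all feasible points have the same real flows and these flows satisfy (3). It remains NP-hard to distinguish feasible instances from those that stay infeasible after the reactive limits are widened by a rational $\varepsilon$ given in the input.

(ii) Exact minimization of $f_1$ over $\mathcal F$ is NP-hard, even for lossless stars with identical lines that satisfy (3). The same holds for maximization of the linear function $\sum_kv_k$.

**The role of real losses**

Part (i) shows why the real flows are fixed in this paper. On lossy lines with fixed real injections, voltage limits can force a subtree to dissipate a prescribed amount of real power. Deciding whether it can do so is a combinatorial problem.

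**The role of the convex hull**

Part (ii) shows that linear optimization over the convex hull of $\mathcal F$ is NP-hard in the very setting where Theorem 3 applies. The tractability of worst-bus regulation comes from the constant signs in Proposition 3 and not from a tractable convex hull.

## IV. CASE STUDY

Consider a lossless path 0–1–2 with $x_1=x_2=1$, $P_1=P_2=0$ and $v_0=1$. The voltage magnitudes must lie in $[0.95,1.05]$. Bus 2 has the fixed injection $q_2=0.0525$, bus 1 has a converter with $|q_1|\le0.04$, and the limits on $q_0$ are wide. Condition (3) holds with $v_*=0.95^2$, $\overline S_2=0.0525$ and $\overline S_1=0.096$.

Here $V_k(v,Q)=(\sqrt v+Q/\sqrt v)^2$. The upper end of $U_2$ is $(1.05-0.05)^2=1$, and $\beta_2^+(1)=-0.05$. Hence $\overline w_1=1$ and $\beta_1(1)=-0.01$, so the upper end of $U_1$ is $0.99^2$. The instance is infeasible, and the recursion shows that the substation voltage magnitude must be lowered to at most 0.99.

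The relaxations do not detect this. The point

$$v_1=1,\quad v_2=1.095,\quad Q_1=-0.0025,\quad Q_2=-0.0525,\quad \ell_1=0.005,\quad \ell_2=0.01$$

satisfies (1b), (1c) and (2) with $q_1=-0.04$. It also satisfies the cone inequalities of the SOCP relaxation. With a current rating of 0.1 p.u., it satisfies the branch hull constraints of [8] as well, because at nominal sending voltage their linear cut reduces to $\ell\le0.01$.

## V. CONCLUSIONS AND FUTURE WORK

For fixed real flows and under the loading condition (3), two-sided voltage and injection limits on a radial network define a set that is empty or contractible and has an exact recursive description. Worst-bus voltage regulation over this set has no spurious local minimum and is solvable to any tolerance in polynomial time. For the total deviation, exact minimization is NP-hard, but every local minimum is within the factor $e^{9\Sigma}$ of the optimum.

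The results do not cover thermal limits, meshed or unbalanced networks, or the coupling of periods through the state of charge. They also do not give the convex hull asked for in [8]. By Theorem 4, an exact extension to lossy networks with fixed real injections needs a further restriction, and identifying a natural one is the main open problem.

## VI. APPENDIX

Both parts of Theorem 4 are reductions from PARTITION, using a star as in [14]. Given positive integers $\omega_1,\dots,\omega_m$ with sum $\Omega$, the question is whether $\sum_i\pm\omega_i=0$ for some choice of signs.

**Proof of Theorem 4(i)**

Take a path 0–1–2 with $x_1=x_2=1$, and fix $v_0=v_1=v_2=1$ and $p_1=q_1=0$. The limits on $q_0$ are wide. Attach $m$ leaves to bus 2, where leaf $i$ has reactance $x_i=\Omega/\omega_i$.

Let $\tau>0$ be a small rational constant depending only on $\rho$, and put

$$g(t)=1+\rho^2t^2,\qquad \nu(t)=(1-t)^2/g(t).$$

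Leaf $i$ has $p_i=0$, $|q_i|\le2\tau/x_i$ and $\nu(\tau)\le v_i\le\nu(-\tau)$. Bus 2 has $p_2=\rho\tau^2/g(\tau)$ and $q_2=0$.

Substitution in (1a) and (1b) shows that, for $|t_i|\le\tau$,

$$v_i=\nu(t_i),\qquad Q_i=\frac{t_i-t_i^2}{x_i\,g(t_i)}$$

is a feasible state of leaf $i$. There are no others. Indeed, for small $\tau$ the function $\nu$ is monotone on $[-\tau,\tau]$, and $V_i$ is strictly increasing in $Q$ on $|Q|\le3\tau/x_i$. The leaf draws from bus 2 the complex power

$$\frac{\omega_i}{\Omega}\cdot\frac{\rho t_i^2+\mathrm it_i}{g(t_i)}. \tag{11}$$

Subtracting (1b) for lines 1 and 2, and using the balance at bus 1, gives

$$(1+\rho^2)(\ell_1+\ell_2)=2q_1. \tag{12}$$

Since $q_1=0$, neither line carries power. The quantities (11) must therefore sum to $p_2$. The real part forces $|t_i|=\tau$ for all $i$, and the imaginary part then says $\sum_i\omega_it_i=0$.

The feasible points thus correspond exactly to the solutions of PARTITION. For $\omega_1=\omega_2$ and $m=2$, they are two isolated points. At every feasible point all $P_k$ vanish, and (3) holds with path sums $O(\tau)$.

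Now widen the reactive limits by $\varepsilon\le\tau/\Omega$. The leaf states are unchanged, and (12) bounds the flow on line 2 by $\sqrt{2\varepsilon}$. The real part of the balance at bus 2 gives $|t_i|\ge\tau-O(\Omega\sqrt\varepsilon)$. The imaginary part then gives

$$\Big|\sum_i\omega_i\,\mathrm{sign}(t_i)\Big|=O(\Omega^2\sqrt\varepsilon),$$

with constants depending only on $\rho$. If $\varepsilon$ is a small constant multiple of $\Omega^{-4}$, this integer must be zero. □

**Proof of Theorem 4(ii)**

Attach $m$ leaves to bus 0, with $r_i=0$, $x_i=1$ and $P_i=0$. Fix $v_0=1$ and $q_0=0$. Put $\tau_i=\omega_i/(20\Omega)$, and impose

$$0.95^2\le v_i\le1.05^2,\qquad -\tau_i(1-\tau_i)\le q_i\le\tau_i(1+\tau_i).$$

Condition (3) holds with $\delta_i<0.06$.

Write $v_i=(1+t_i)^2$. Equations (1a)–(1c) give $q_i=t_i(1+t_i)$ and $q_0=-\sum_it_i$. So $\mathcal F$ is described by $|t_i|\le\tau_i$ and $\sum_it_i=0$. On this set,

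$$\sum_{i=1}^mv_i=m+\sum_it_i^2\le m+\sum_i\tau_i^2 .$$

The bound is attained exactly when PARTITION has a solution. With $v_i^{set}=1.05^2$, the function $f_1$ equals a constant minus $\sum_iv_i$ on $\mathcal F$. □
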